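\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assm}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\hh}{\mathcal H}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\epsilon}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\title{Learning Sets without Separating Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the spectral estimators of the support of a distribution introduced by De~Vito, Rosasco and Toigo, who proved Hausdorff consistency when the kernel separates the support. We show that the same estimators, with the same data dependent threshold, can be universally consistent without separation. For radial kernels whose spectral density is non-increasing and satisfies a doubling condition, we find a necessary and sufficient condition on the regularization parameters $\la_n$. For the Gaussian kernel of fixed width, which is not completely separating, the condition is $\log(1/\la_n)/(\log n\log\log n)\to\infty$. The result covers Tikhonov regularization, spectral cut-off, Landweber iteration and kernel PCA, and comes with distribution free finite sample bounds.
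\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the recovery of the support $X_\rho$ of a probability measure $\rho$ on a compact space $X$ from an i.i.d.\ sample $x_1,\dots,x_n$. De~Vito, Rosasco and Toigo \cite{DRT} proposed to fix a reproducing kernel, filter the spectrum of the kernel matrix, and keep the points that are reconstructed at least as well as the worst sample point. Their consistency theorem assumes that the kernel \emph{separates} $X_\rho$: for each $x\notin X_\rho$, some function in the reproducing kernel Hilbert space $\hh$ vanishes on $X_\rho$ but not at $x$. Consistency for all $\rho$ follows if the kernel is \emph{completely separating}, that is, if it separates every closed set.

This excludes the Gaussian kernel, because an analytic function that vanishes on a ball vanishes everywhere. If $X_\rho$ contains a ball, the function on which the estimator is based converges to a constant, and its limit carries no information on the support. However, the estimator only compares values of this function with each other. It can therefore succeed if the convergence is slower outside the support than at the sample points. We determine when this happens for every $\rho$.

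The paper has two parts. Sections~\ref{sec:kernels} and~\ref{sec:sep} contain no probability, and measure how close a radial kernel comes to separating a point from a set. In Section~\ref{sec:est} we derive pointwise bounds for the estimators, and in Section~\ref{sec:err} we prove the main theorems. Section~\ref{sec:persp} discusses their scope. Two standard arguments are given in the Appendix.

\subsection{Summary of main results}

Let $K$ be a kernel with $K(x,x)=1$, let $K_x=K(\cdot,x)$, and let $T_n=\frac1n\sum_jK_{x_j}\otimes K_{x_j}$. Given a filter $r_\la$, such as $r_\la(\sigma)=\sigma/(\sigma+\la)$, the estimator of \cite{DRT} is
\[
X_n=\{x\in X\mid F_n(x)\ge\min_jF_n(x_j)\},\qquad F_n(x)=\scal{r_{\la_n}(T_n)K_x}{K_x}.
\]
We call it \emph{universally consistent} if the Hausdorff distance $d_H(X_n,X_\rho)$ tends to $0$ almost surely for every $\rho$. For the standard Lipschitz filters, \cite[Theorem~6]{DRT} gives universal consistency if $K$ is completely separating, $\la_n\to0$ and $\la_n\ge c\log n/\sqrt n$.

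Let $X\subset\R^d$ have non-empty interior, and let $K$ be translation invariant with spectral density $\kappa(|\xi|)$, where $\kappa$ is non-increasing. Define
\[
R(u)=1+\sup\{r>0\mid\kappa(r)\ge e^{-u}\},\qquad \phi(u)=\frac1u\log\Big(1+\frac u{R(u)}\Big).
\]
Our main result, Theorem~\ref{thm:main}, is the following dichotomy for sequences $\la_n\to0$. If $\int_0^\infty\phi<\infty$, the kernel is completely separating and the estimator is always universally consistent. If $\int_0^\infty\phi=\infty$ and $R(2u)=O(R(u))$, the kernel is not completely separating, and the estimator is universally consistent \emph{if and only if}
\[
\lim_{n\to\infty}\int_{\log_+(1/(n\la_n))}^{\log(1/\la_n)}\phi(u)\,du=0 .
\]
The condition is the same for all the usual filters. Table~\ref{tab} makes it explicit.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|c|c|}
\hline
Kernel & Order of $\phi(u)$ & Universally consistent if and only if\\ \hline
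Abel, Mat\'ern & integrable & always\\ \hline
$\kappa(r)\propto e^{-r/\log(e+r)}$ & $1/(u\log u)$ & $n\la_n\to0$ and $\log\log\frac1{n\la_n}\sim\log\log\frac1{\la_n}$\\ \hline
Inverse multiquadric & $1/u$ & $\log(1/\la_n)/\log n\to\infty$\\ \hline
Gaussian, band-limited & $(\log u)/u$ & $\log(1/\la_n)/(\log n\log\log n)\to\infty$\\ \hline
\end{tabular}
\caption{The condition of Theorem~\ref{thm:main} for sequences $\la_n\to0$.}\label{tab}
\end{table}

In particular, within this class of kernels complete separation is necessary in the range of parameters treated in \cite{DRT}, while the single choice $\la_n=n^{-\log n}$ works for all of them.

Two further results complete the picture. Theorem~\ref{thm:finite} gives a deterministic bound on the distance from $X_n$ to the sample. It also shows that, after the threshold is relaxed by $\la_n$, such small parameters do not make $X_n$ collapse onto the sample: for the Gaussian kernel and $\la_n=n^{-\log n}$, the mass outside $X_n$ is $O((\log n)^{2d+1}/n)$. Theorem~\ref{thm:fat} shows that, if $\rho$ has a density bounded below on a regular support, then every sequence $\la_n\to0$ gives consistency, again without separation.

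\subsection{State of the art}

\noindent\textbf{Spectral support estimation.} The estimators are those of \cite{DRT}, and the kernel PCA version goes back to Hoffmann \cite{Hof}. Rudi, Canas and Rosasco \cite{RCR} sharpened the bounds for estimating the span of $\{K_x\mid x\in X_\rho\}$, and observed that this task needs no regularization from the statistical point of view. Rudi, De~Vito, Verri and Odone \cite{RDVO} proved strong Hausdorff consistency for kernel PCA and other filters. These works pass from the subspace to the set by means of a separating property. The separating half of our dichotomy is thus essentially known. We know of no earlier universal consistency theorem for these estimators with a non-separating kernel, and of no necessary condition.

\smallskip\noindent\textbf{Other set estimators.} The classical estimator is a union of balls around the sample points \cite{DW,CR}. Gaussian one-class support vector machines are consistent for density level sets when the width tends to zero \cite{VV}. Here the kernel is fixed and no density is assumed.

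\smallskip\noindent\textbf{Christoffel functions.} For the Tikhonov filter, $\la_n/(1-F_n)$ is the empirical version of the regularized Christoffel function of Pauwels, Bach and Vert \cite{PBV}, whose variational formula we use. They compare the population function inside and outside the support, for measures with a density, under a localization hypothesis which they verify for kernels of Sobolev type. Polynomial Christoffel functions estimate regular supports \cite{LP,VBP}, and bounds on the mass missed by such estimators are given in \cite{Dev}.

\smallskip\noindent\textbf{Quasi-analyticity.} Whether $\hh$ contains compactly supported functions is a classical question of Fourier analysis \cite{Ing}; Karvonen \cite{Kar} treats it in the language of kernels. Our tools are adapted from this area. They are the repeated convolutions of \cite{Ing}, the Chebyshev needle polynomials used in \cite{KL,LP}, and extrapolation through polynomial approximation as in \cite{DT}. Propagation of smallness in quasi-analytic classes is studied in \cite{Bang,NSV,JM}. We prove the versions we need, because the upper and lower bounds must involve the same function $\phi$ for quasi-analytic, analytic and entire kernels.

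\section{Radial Kernels and Their Resolution}\label{sec:kernels}

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for closed balls, and $\nor\cdot$ for the norm of $\hh$.

\begin{assm}\label{A}
The set $X\subset\R^d$ is compact with non-empty interior, and
\[
K(x,y)=\int_{\R^d}e^{i\xi\cdot(x-y)}d\nu(\xi),\qquad d\nu(\xi)=\kappa(|\xi|)\,d\xi,
\]
where $\nu$ is a probability measure and $\kappa:\,]0,\infty[\,\to[0,\infty[$ is non-increasing.
\end{assm}

Every scale mixture of Gaussian kernels is of this form. We take $\hh$ to be the space of $K$ on all of $\R^d$. Its restrictions to $X$ form the space of $K$ on $X$, and the estimators depend only on the values of $K$ on $X\times X$. As is well known, $\hh$ consists of the real functions
\[
f(x)=\int e^{i\xi\cdot x}\hat f(\xi)\,d\xi\quad\text{with}\quad\nor f^2=\int\frac{|\hat f(\xi)|^2}{\kappa(|\xi|)}\,d\xi<\infty,
\]
where $\hat f=0$ almost everywhere on the set where $\kappa=0$. Hausdorff distances are Euclidean. Since $X$ is compact, the metric $\nor{K_x-K_y}$ used in \cite{DRT} gives the same notion of convergence.

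\begin{defn}
With $\sup\emptyset=0$, let $R(u)=1+\sup\{r>0\mid\kappa(r)\ge e^{-u}\}$. The \emph{resolution} of $K$ and its integral are
\[
\phi(u)=\frac1u\log\Big(1+\frac u{R(u)}\Big)=\int_0^1\frac{dt}{R(u)+tu},\qquad\Phi(a,b)=\int_a^b\phi(u)\,du .
\]
\end{defn}

Fix $r_0\in\,]0,1]$ with $\kappa(r_0)>0$, and set $c_0=r_0/4$. For all large $u$,
\begin{equation}\label{eq:kappa}
\kappa(r)\ge e^{-u}\ \text{ if } r\le c_0R(u),\qquad\kappa(r)\le e^{-u}\ \text{ if } r\ge R(u).
\end{equation}
The function $R$ is non-decreasing, $\phi$ is non-increasing, and
\begin{equation}\label{eq:phi}
\frac1{R(u)+u}\le\phi(u)\le\min\Big\{\frac1{R(u)},\frac{\log(1+u)}u\Big\}.
\end{equation}
In particular,
\begin{equation}\label{eq:slow}
\lim_{u\to\infty}\Phi(u-\sqrt u,u)=0 .
\end{equation}

For kernels that are not completely separating we use a regularity condition. It holds in the last three rows of Table~\ref{tab}.

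\begin{assm}\label{B}
There is $A\ge2$ such that $R(2u)\le AR(u)$ for all $u\ge0$.
\end{assm}

With $\gamma=\log_2A$, it implies
\begin{equation}\label{eq:doub}
\phi(2u)\ge\phi(u)/A\quad(u>0),\qquad R(u)\le1/\phi(u)\le Cu^\gamma\quad(u\ge1).
\end{equation}

A dilation of $\R^d$ changes $R$ by bounded factors and a bounded shift of its argument. This affects neither Assumption~\ref{B} nor the finiteness of $\Phi(0,\infty)$, and under Assumption~\ref{B} it changes $\phi$ by bounded factors only. Hence \emph{we assume from now on that $\operatorname{diam}X\le1$}. Unless otherwise stated, constants and the meaning of ``large'' depend only on $d$, on $K$, and on the constant $\beta$ of Assumption~\ref{C} below.

\section{Exact and Approximate Separation}\label{sec:sep}

\subsection{Completely separating kernels}

Let $U_j$ be independent and uniform on $[-1,1]^d$, and let $t_j=2e\sqrt d/(c_0R(j))$. The characteristic function of $t_jU_j$ is a product of factors $\sin(t_j\xi_l)/(t_j\xi_l)$, so its modulus is at most $\min\{1,\sqrt d/(t_j|\xi|)\}$. Hence the characteristic function $\chi$ of $\sum_{j=J}^{J'}t_jU_j$ satisfies
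\begin{equation}\label{eq:spline}
|\chi(\xi)|\le\Big(\frac{c_0R(k)}{2e|\xi|}\Big)^{k-J+1}\qquad\text{for all integers } J\le k\le J' .
\end{equation}
The next statement is a form of Ingham's theorem \cite{Ing}.

\begin{prop}\label{prop:ingham}
Under Assumption~\ref{A}, if $\Phi(0,\infty)<\infty$ then $K$ is completely separating.
\end{prop}

\begin{proof}
As $\phi$ is monotone and integrable, $u\phi(u)\to0$. So $R(u)\ge u$ for large $u$, and $\sum_jt_j<\infty$ by \eqref{eq:phi}. For large $J$, let $\mu$ be the law of $\sum_{j\ge J}t_jU_j$. By \eqref{eq:kappa} and \eqref{eq:spline}, $|\chi|^2/\kappa\le e^J$ on the ball $|\xi|\le c_0R(J)$ and on each shell $c_0R(k)<|\xi|\le c_0R(k+1)$ with $k\ge J$. Therefore $\psi*\mu\in\hh$ for every probability density $\psi\in C_c^\infty(\R^d)$. These functions are non-zero and have supports of arbitrarily small diameter. Their translates separate every closed set.
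\end{proof}

\subsection{Peak functions}

When compactly supported functions are not available, we use functions that are small away from a point. The prescribed zeros in the next lemma are needed only for the necessity part of Theorem~\ref{thm:main}. We denote the Chebyshev polynomials by $\mathcal T_m$.

\begin{lem}\label{lem:peak}
Under Assumptions~\ref{A} and~\ref{B} there is $C_1\ge1$ with the following property. For every finite set $Z\subset\R^d\setminus\{0\}$ there is $v_Z$ such that, if $v\ge v_Z$, $h\ge\log v$ and $\eps:=C_1\Phi(v,v+h)\le1$, then some $f\in\hh$ satisfies
\[
f(0)=1,\qquad f|_Z=0,\qquad\nor f^2\le e^v,\qquad f(y)^2\le e^{-h}\ \text{ for }\eps\le|y|\le1 .
\]
\end{lem}

\begin{proof}
\emph{Case 1: $h\ge v$ or $R(v)\ge v$.} We first check that $R(u)\ge u/2$ on $[v,v+h]$. This is clear if $h<v\le R(v)$. If $h\ge v$, the interval $[v,v+h]$ contains $[v,2v]$, and it contains $[u/2,u]$ when $2v\le u\le v+h$. Thus $\Phi(v,v+h)\ge u\phi(u)/(2A)$ for all $u\in[v,v+h]$. For $C_1\ge3A$ this gives $u\phi(u)\le\log2$, that is, $R(u)\ge u$. By \eqref{eq:phi} we conclude that $1/R\le3\phi$ on $[v,v+h]$.

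Let $J=\lfloor v/2\rfloor$ and $N=\lceil(\gamma d+2)h\rceil$, and let $g$ be the density of $\sum_{j=J}^{J+N}t_jU_j$. Divide $[v,v+h]$ into $N+1$ equal intervals $I_0,\dots,I_N$. On $I_l$ we have $u\le v+l+1\le4(J+l)$, so $1/R(J+l)\le A^2/R(u)\le3A^2\phi(u)$. Integrating and summing,
\[
\sqrt d\sum_{j=J}^{J+N}t_j\le C\,\frac{N+1}h\,\Phi(v,v+h)\le\eps
\]
if $C_1$ is large. Hence the continuous function $g$ vanishes for $|y|\ge\eps$. It is even and log-concave, so it is largest at $0$, and $g(0)\ge2^{-d}$.

Let $Q(y)=\prod_{z\in Z}\cos\big(\pi\,y\cdot z/(2|z|^2)\big)$, so that $Q(0)=1$ and $Q|_Z=0$. Let $g_0$ be obtained by restricting $\hat g$ to the ball of radius $\frac12c_0R(J+N)$, and put $f_0=Qg_0$. Then $f_0|_Z=0$. By \eqref{eq:spline} with $k=J+N$, by \eqref{eq:doub}, and since $J+N\le Ce^h$,
\[
\sup|g-g_0|\le CR(J+N)^de^{-N}\le Ce^{-2h}.
\]
The function $\hat f_0$ is an average of translates of $\hat g_0$ by vectors of length at most $\sum_{z\in Z}\pi/(2|z|)$. For $v\ge v_Z$ this length is at most $\frac12c_0R(J)$, because $R(J)\ge R(v)/A^2\ge v/(2A^2)$. Thus $|\hat f_0|\le1$, and $\hat f_0$ vanishes for $|\xi|>c_0R(J+N)$. Moreover, \eqref{eq:spline} gives $|\hat f_0(\xi)|\le e^{-(k-J+1)}$ for $|\xi|\ge c_0R(k)$ and $J\le k\le J+N$. Integrating over the ball of radius $c_0R(J)$ and the successive shells, and using \eqref{eq:kappa},
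\[
\nor{f_0}^2\le C\sum_{l=0}^NR(J+l)^de^{J+l}e^{-2l}\le Cv^{\gamma d}e^{v/2}.
\]
For large $v$ we have $f_0(0)\ge2^{-d-1}$, and $f=f_0/f_0(0)$ has the required properties.

\emph{Case 2: $h<v$ and $R(v)<v$.} Now $v\phi(v)\ge\log2$. For a constant $\eta\in\,]0,\log2]$ to be fixed, set
\[
m=\lfloor\eta/\phi(v)\rfloor\le v,\qquad\omega=\frac{c_0R(v)}{4Av}\le1,\qquad s(y)=\sum_{l=1}^d\frac{\sin^2(\omega y_l)}{\omega^2},
\]
\[
q(y)=\frac{\mathcal T_m(1+\eps^2/2-s(y))}{\mathcal T_m(1+\eps^2/2)} .
\]
Then $q(0)=1$, and $q$ is a trigonometric polynomial with frequencies of length at most $2\omega m\le\frac12c_0R(v/2)$. Since $|\mathcal T_m(t)|\le(2\max\{1,|t|\})^m$, we have $|q|\le(4d/\omega^2)^m$ on $\R^d$. Also $\log(4d/\omega^2)\le C\log(1+v/R(v))=Cv\phi(v)$. We can therefore fix $\eta$, independently of $Z$, so that $q^2\le e^{v/4}$ on $\R^d$.

Fix a real Schwartz function $\psi$ with $\hat\psi$ supported in $B(0,c_0/2)$, $\psi(0)=1$ and $\psi|_Z=0$. The last condition is obtained by multiplying by a polynomial. Let $f=\psi q$. Then $\hat f$ is supported in $B(0,c_0R(v/2))$, so \eqref{eq:kappa} and Plancherel's theorem give
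\[
\nor f^2\le e^{v/2}e^{v/4}\nor\psi_{L^2}^2\le e^v\qquad\text{for } v\ge v_Z .
\]
If $\eps\le|y|\le1$, then $\eps^2/2\le s(y)\le1$, and the numerator of $q(y)$ has modulus at most $1$. The denominator is at least $\frac12(1+\eps)^m\ge\frac12e^{m\eps/2}$. For large $v$,
\[
m\eps\ge\frac\eta{2\phi(v)}\,C_1h\,\phi(2v)\ge\frac{\eta C_1}{2A}\,h\ge2h,
\]
provided that $C_1\ge4A/\eta$. Hence $f(y)^2\le4e^{-2h}\sup\psi^2\le e^{-h}$ for $v\ge v_Z$, because $h\ge\log v$.
\end{proof}

\subsection{Propagation of smallness}

We now prove a converse, which starts from polynomial approximation. For $0<\ell\le1$ put
\[
L(u,\ell)=\frac{C_0\,u}{\log\big(1+u/(\ell R(u))\big)}\le\frac{C_0}{\phi(u)},\qquad C_0=eA^2 .
\]

\begin{lem}\label{lem:poly}
Under Assumptions~\ref{A} and~\ref{B}, for large $u$ and every ball $B$ of radius $\ell\le1$ there is a polynomial map $\Pi:\R^d\to\hh$ of degree at most $L(u,\ell)$ such that $\nor{K_y-\Pi(y)}\le2e^{-u}$ for all $y\in B$.
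\end{lem}

\begin{proof}
By translation, let $B=B(0,\ell)$. We have $\hat K_y(\xi)=e^{-i\xi\cdot y}\kappa(|\xi|)$. With $m=\lceil L(u,\ell)\rceil$, define $\Pi(y)$ by replacing the exponential with its Taylor polynomial of degree $m-1$ for $|\xi|\le R(4u)$, and with $0$ elsewhere. By \eqref{eq:kappa} and \eqref{eq:doub},
\[
\nu\{|\xi|>R(4u)\}\le C\sum_{j\ge2}R(2^{j+1}u)^de^{-2^ju}\le e^{-2u}
\]
for large $u$. Let $s=u/(\ell R(u))$. Since $\log(1+s)\le s/\sqrt{1+s}$, the Taylor remainder is at most
\[
\frac{(\ell R(4u))^m}{m!}\le\Big(\frac{eA^2\ell R(u)}m\Big)^m\le\Big(\frac{\log(1+s)}s\Big)^m\le(1+s)^{-m/2}\le e^{-u}.
\]
So each of the two regions contributes at most $e^{-u}$ to the norm.
\end{proof}

\begin{lem}\label{lem:prop}
Let Assumptions~\ref{A} and~\ref{B} hold, and let $0<r\le1/2$ and $\delta>0$. There are $\eps\in\,]0,r]$ and $a_0$, depending on $r$ and $\delta$, such that, whenever $a_0\le a<b$, $\Phi(a,b)\ge\delta$ and $\nor f\le1$,
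\[
f^2\le e^{-b}\ \text{ on } B(0,r)\quad\Longrightarrow\quad f^2\le e^{-a}\ \text{ on } B(0,r+\eps).
\]
\end{lem}

\begin{proof}
Let $u$ be large, $0<\ell\le r\le r'$ and $0<\theta\le1$. We claim that
\begin{equation}\label{eq:step}
f^2\le e^{-u}\ \text{ on } B(0,r')\quad\Longrightarrow\quad f^2\le25\,e^{-u+4\theta L(u,\ell)}\ \text{ on } B(0,r'+\theta^2\ell).
\end{equation}
Take $z$ with $|z|=r'$, apply Lemma~\ref{lem:poly} to $B(z,\ell)$, and let $p=\scal f{\Pi(\cdot)}$. Then $|p|\le3e^{-u/2}$ on the radial segment of length $\ell$ in $B(0,r')$ that ends at $z$. Prolong this segment by $\theta^2\ell$. By the extremal property of Chebyshev polynomials and the inequality $1+2\theta^2\le\cosh2\theta$, on the prolongation
\[
|p|\le3e^{-u/2}\,\mathcal T_{\deg p}(1+2\theta^2)\le3e^{-u/2+2\theta L(u,\ell)} .
\]
Adding the error $2e^{-u}$ proves \eqref{eq:step}.

Suppose that $b\le4a$. Then $\delta\le(b-a)\phi(a)\le A^2(b-a)\phi(b)$, so $L(b,r)\le C_0A^2(b-a)/\delta$. Apply \eqref{eq:step} with $u=b$, $\ell=r'=r$ and $\theta=\min\{1,\delta/(8C_0A^2)\}$. We get $f^2\le25e^{-a-(b-a)/2}$ on $B(0,r+\theta^2r)$. This is at most $e^{-a}$ for large $a$, since $b-a\ge\delta/\phi(a)$.

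Suppose that $b>4a$. Let $b_j=2^{-j}b$, and let $k$ be the largest integer with $b_k\ge a$. Set $\ell_j=r\min\{1,b_j/R(b_j)\}$ and $\theta=1/(16C_0)$. Then $b_j/(\ell_jR(b_j))\ge2$, so $L(b_j,\ell_j)\le C_0b_j$. For large $a$, each application of \eqref{eq:step} turns the bound $e^{-b_j}$ into $25e^{-3b_j/4}\le e^{-b_{j+1}}$ and increases the radius by $\theta^2\ell_j$. The intervals $[b_j/4,b_j]$ with $0\le j<k$ cover $[a,b]$, so
\[
\delta\le\sum_{j<k}b_j\phi(b_j/4)\le A^2\sum_{j<k}b_j/R(b_j).
\]
After $k$ steps the radius has thus increased by at least $\theta^2r\min\{1,\delta/A^2\}$.
\end{proof}

\section{Spectral Estimators of the Support}\label{sec:est}

\subsection{Filters and thresholds}

The definitions and the lemma of this subsection apply to any continuous kernel with $K(x,x)=1$ on a compact metric space.

\begin{assm}\label{C}
The filters $r_\la:[0,1]\to[0,1]$, $0<\la\le1$, are Borel functions with $r_\la(0)=0$, and for some $\beta\ge1$
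\[
\beta^{-1}\,\mathbf 1_{[0,\la/\beta]}(\sigma)\le1-r_\la(\sigma)\le\beta\,\frac\la{\sigma+\la}\qquad\text{for all }\sigma,\la .
\]
\end{assm}

This holds with $\beta=4$ for the four filters discussed in \cite{DRT}: Tikhonov regularization $\sigma/(\sigma+\la)$, spectral cut-off $\min\{1,\sigma/\la\}$, Landweber iteration $1-(1-\sigma)^{\lceil1/\la\rceil}$, and kernel PCA $\mathbf 1_{[\la,1]}(\sigma)$. No Lipschitz condition is imposed.

Write $u_n=\log(1/\la_n)$. We drop the index from $\la_n$ and $u_n$ when $n$ is fixed. With $F_n(x)=\scal{r_\la(T_n)K_x}{K_x}$, let
\[
X_n=\{x\in X\mid1-F_n(x)\le\tau_n\},\qquad\tau_n=\max_{j\le n}\big(1-F_n(x_j)\big)+\vartheta\la,\qquad\vartheta\in\{0,1\}.
\]
The estimator of \cite{DRT} has $\vartheta=0$. All our results hold for both values of $\vartheta$, except item ii) of Theorem~\ref{thm:finite}. In both cases $X_n$ contains the sample.

Let $\nor f_n^2=\frac1n\sum_jf(x_j)^2=\scal{T_nf}f$, let $P$ be the spectral projection of $T_n$ for the interval $]\la/\beta,1]$, and let $T_n^\dagger$ be the pseudo-inverse. Define
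\[
\Lambda(x)=\scal{(T_n+\la)^{-1}K_x}{K_x},\qquad V(x)=\nor{(I-P)K_x}^2,\qquad S(x)=\scal{T_n^\dagger PK_x}{K_x}.
\]

\begin{lem}\label{lem:basic}
Under Assumption~\ref{C}, for all $x\in X$:
\begin{enumerate}[i)]
\item $V(x)/\beta\le1-F_n(x)\le\beta\la\Lambda(x)$ and $S(x)\le\min\{\beta/\la,\,2\beta\Lambda(x)\}$;
\item $\Lambda(x)=\sup\{f(x)^2\mid\nor f_n^2+\la\nor f^2\le1\}$, and in particular $\Lambda(x_j)\le n$;
\item $|f(x)|\le\nor f\sqrt{V(x)}+\nor f_n\sqrt{S(x)}$ for all $f\in\hh$.
\end{enumerate}
\end{lem}

\begin{proof}
Item i) follows by spectral calculus. Item ii) is the Cauchy--Schwarz inequality for the form $\scal{(T_n+\la)f}f$, together with $f(x_j)^2\le n\nor f_n^2$. For iii), the function $g=T_n^\dagger PK_x$ satisfies
\begin{equation}\label{eq:g}
PK_x=\frac1n\sum_jg(x_j)K_{x_j},\qquad\nor g_n^2=g(x)=S(x),\qquad\nor g^2\le\frac\beta\la S(x).
\end{equation}
Hence $f(x)=\scal f{(I-P)K_x}+\frac1n\sum_jf(x_j)g(x_j)$, and we bound each term by Cauchy--Schwarz.
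\end{proof}

\subsection{A lower bound away from the sample}

To treat all filters at once we need a lower bound on $V$, which sees only the small eigenvalues. The next lemma shows that, away from the sample, $V$ controls the contribution $S$ of the large eigenvalues, up to a power of $\log(1/\la)$.

\begin{lem}\label{lem:comp}
Let Assumptions~\ref{A} and~\ref{C} hold, let $u$ be large, and let $x\in X$ and $\delta>0$. Suppose that $|x_j-x|\ge\delta$ for all $j$, except possibly for one index with $x_j=x$. In the latter case suppose also that $S(x)\le n/2$. Then, for a constant $C_2$,
\[
S(x)\le u^{C_2}\delta^{-4}\big(V(x)/\la+1\big).
\]
\end{lem}

\begin{proof}
Write $S=S(x)$ and $V=V(x)$, take $g$ as in \eqref{eq:g}, and put $w_j=g(x_j)$. Define
\[
\Psi(\xi)=1-\frac1n\sum_jw_je^{-i\xi\cdot(x_j-x)},\qquad k=\frac1n\sum_j|x_j-x|^2w_jK_{x_j}.
\]
Then $\int|\Psi|^2d\nu=V$ and $\int|\Delta\Psi|^2d\nu=\nor k^2$, where $\Delta$ is the Laplacian. The exceptional index, if any, has $w_j=S$ and contributes $S^2/n\le S/2$ to $\frac1n\sum_jw_j^2=S$. Hence
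\[
\frac{\delta^2S}2\le\frac1n\sum_j|x_j-x|^2w_j^2=\scal kg\le\nor k\sqrt{\beta S/\la},
\]
so $S\le4\beta\delta^{-4}\nor k^2/\la$. It remains to show that $\nor k^2\le u^C(V+\la)$.

Let $B$ be any ball of radius $r_0$, and let $p$ be the Taylor polynomial of $\Psi$ of degree $m=\lceil u\rceil$ at its centre. We have $|x_j-x|\le1$ and $\frac1n\sum_j|w_j|\le\sqrt S\le\sqrt{\beta/\la}$. So on $B$ both $|\Psi-p|$ and $|\Delta\Psi-\Delta p|$ are at most $\sqrt{\beta/\la}/(m-1)!$, which is at most $\la$ for large $u$. Inequality \eqref{eq:markov} in the Appendix now gives
\begin{equation}\label{eq:local}
\sup_B|\Delta\Psi|^2\le u^C\Big(\int_B|\Psi(\zeta)|^2d\zeta+\la\Big).
\end{equation}
For $|\xi|\ge r_0$ choose the ball $B$ centred at $(1-r_0/|\xi|)\xi$. It contains $\xi$, and all its points satisfy $|\zeta|\le|\xi|$. Since $\kappa$ is non-increasing,
\[
|\Delta\Psi(\xi)|^2\kappa(|\xi|)\le u^C\Big(\int_{B(\xi,2r_0)}|\Psi|^2d\nu+\la\,\kappa(|\xi|)\Big).
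\]
By Fubini's theorem, the integral of the right-hand side in $\xi$ is at most $Cu^C(V+\la)$. For $|\xi|\le r_0$ we use \eqref{eq:local} with $B=B(0,r_0)$, where $\int_B|\Psi|^2d\zeta\le V/\kappa(r_0)$.
\end{proof}

\begin{prop}\label{prop:lower}
Under Assumptions~\ref{A}--\ref{C} there is $C_3\ge1$ with the following property. For every finite $Z\subset\R^d\setminus\{0\}$ there is $v_Z'$ such that
\[
1-F_n(x)>2\beta e^{-v}
\]
whenever $x\in X$ and:
\begin{enumerate}[a)]
\item $v_Z'\le v\le u-\log u$ and $\eps:=C_3\Phi(v,u)\le1$;
\item for each $j$, either $|x_j-x|\ge\eps$ or $x_j-x\in Z$, except possibly for one index with $x_j=x$;
\item if this exceptional index exists, then $\Lambda(x)\le n/(8\beta)$.
\end{enumerate}
\end{prop}

\begin{proof}
Set $M=C_2+4\gamma+6$, $h=M(u-v)\ge\log u$ and $C_3=C_1MA$. For $s\in[v,u]$ we have $v/2+M(s-v)\ge s/2$. A change of variable and \eqref{eq:doub} therefore give $\Phi(v/2,v/2+h)\le MA\,\Phi(v,u)$. Apply Lemma~\ref{lem:peak} with $v/2$ in place of $v$, and translate the result to $x$. We obtain $f$ with
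\[
f(x)=1,\qquad\nor f\le e^{v/4},\qquad\nor f_n^2\le e^{-h}+\iota/n,
\]
where $\iota\in\{0,1\}$ is the number of exceptional indices. By c) and Lemma~\ref{lem:basic}, $\iota S(x)\le n/4$ and
\begin{equation}\label{eq:contr}
1\le e^{v/4}\sqrt{V(x)}+\sqrt{e^{-h}S(x)}+\tfrac12 .
\end{equation}

Suppose that $1-F_n(x)\le2\beta e^{-v}$, so that $V(x)\le2\beta^2e^{-v}$. We have $\eps\ge\phi(u)\ge cu^{-\gamma}$, and $Z$ is a fixed finite set. If $v'_Z$ is large, Lemma~\ref{lem:comp} thus applies with $\delta=u^{-\gamma-1}$. Using $u\le e^{u-v}$,
\[
S(x)\le u^{C_2+4\gamma+4}\cdot3\beta^2e^{u-v}\le3\beta^2e^{(M-1)(u-v)}\le3\beta^2e^h/u .
\]
The right-hand side of \eqref{eq:contr} is then at most $\sqrt2\beta e^{-v/4}+\beta\sqrt{3/u}+\frac12$. This is less than $1$ for large $v'_Z$, a contradiction.
\end{proof}

\begin{cor}\label{cor:tube}
Let Assumptions~\ref{A}--\ref{C} hold, and put $v_0=v'_\emptyset$. If $N\ge\max\{1,u,\Lambda(x_1),\dots,\Lambda(x_n)\}$ and $u-\log N\ge v_0$, then
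\[
d_H(X_n,\{x_1,\dots,x_n\})\le C_3\,\Phi(u-\log N,u).
\]
\end{cor}

\begin{proof}
Let $v=u-\log N$ and $\eps=C_3\Phi(v,u)$. We may assume $\eps\le1$. By Lemma~\ref{lem:basic}, $\tau_n\le\beta\la N+\la\le2\beta e^{-v}$. By Proposition~\ref{prop:lower}, $X_n$ contains no point at distance $\eps$ or more from the sample.
\end{proof}

\subsection{An upper bound on well sampled sets}

\begin{defn}
A compact set $G\subset\R^d$ is \emph{fat} if, for some $r>0$, each point of $G$ lies in a compact convex subset of $G$ that contains a ball of radius $r$.
\end{defn}

Finite unions of convex bodies and closures of bounded Lipschitz domains are fat. The following lemma is proved in the Appendix.

\begin{lem}\label{lem:upper}
Let Assumptions~\ref{A} and~\ref{B} hold, let $G\subset X$ be fat, and let $\alpha>0$. There are $C_4\ge1$, $u_0$ and $n_0$, depending only on $K$, $G$ and $\alpha$, with the following property. If $\rho$ dominates $\alpha$ times the Lebesgue measure on $G$, $n\ge n_0$ and $u_0\le u\le(\log n)^2$, then $\sup_G\Lambda\le u^{C_4}$ with probability at least $1-n^{-2}$.
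\end{lem}

\section{Error Analysis}\label{sec:err}

Almost surely all $x_j$ belong to $X_\rho$. Since $X_\rho$ is covered by finitely many arbitrarily small balls of positive mass,
\begin{equation}\label{eq:dense}
\lim_{n\to\infty}d_H(\{x_1,\dots,x_n\},X_\rho)=0\qquad\text{almost surely}.
\end{equation}

\subsection{Consistency with separation}

The separating case is essentially contained in \cite{DRT,RDVO}. We include a proof that fits our class of filters.

\begin{prop}\label{prop:sep}
Let $K$ be a continuous kernel with $K(x,x)=1$ on a compact metric space, and let Assumption~\ref{C} hold. If $K$ separates $X_\rho$ and $\la_n\to0$, then $d_H(X_n,X_\rho)\to0$ almost surely.
\end{prop}

\begin{proof}
Given $\eta>0$, cover $X_\rho$ by finitely many open sets of positive mass, on each of which $\nor{K_x-K_y}\le\eta$. Almost surely, for large $n$ each has empirical mass at least some $p>0$. If $\nor f\le1$ and $\nor f_n^2\le\la_n$, each of these sets contains a sample point where $f^2\le\la_n/p$, so $|f|\le\eta+\sqrt{\la_n/p}$ on $X_\rho$. Lemma~\ref{lem:basic} gives $\limsup\tau_n\le\beta\eta^2$. Hence $\tau_n\to0$ almost surely.

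If $f\ne0$ vanishes on $X_\rho$, the same lemma gives $1-F_n(x)\ge f(x)^2/(\beta\nor f^2)$ for all $x$ and $n$. By separation and compactness, $1-F_n$ is bounded away from $0$, uniformly in $n$, outside any neighbourhood of $X_\rho$. So $X_n$ eventually lies in that neighbourhood, and \eqref{eq:dense} concludes the proof.
\end{proof}

\subsection{A necessary and sufficient condition}

We can now prove the main result. Put
\[
\Phi_n=\Phi\big(\max\{0,u_n-\log n\},\,u_n\big)=\int_{\log_+(1/(n\la_n))}^{\log(1/\la_n)}\phi(u)\,du .
\]

\begin{thm}\label{thm:main}
Let Assumptions~\ref{A} and~\ref{C} hold, and let $\la_n\to0$.
\begin{enumerate}[i)]
\item If $\Phi(0,\infty)<\infty$, then $K$ is completely separating and $X_n$ is universally consistent.
\item If $\Phi(0,\infty)=\infty$ and Assumption~\ref{B} holds, then $K$ is not completely separating, and
\[
X_n\text{ is universally consistent}\quad\Longleftrightarrow\quad\lim_{n\to\infty}\Phi_n=0 .
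\]
If $\Phi_n\not\to0$, there are a probability measure $\rho$ on $X$ and a point $x^*\in X\setminus X_\rho$ such that $\limsup_n\mathbb P(x^*\in X_n)\ge e^{-2}$. Thus consistency fails even in probability.
\end{enumerate}
\end{thm}

\begin{proof}
Item i) follows from Propositions~\ref{prop:ingham} and~\ref{prop:sep}. For ii), translate $X$ so that $B(0,2r)\subset X$ for some $r>0$, and let $G=B(0,r)$.

\emph{Failure of separation.} For every $a$ there is $b$ with $\Phi(a,b)\ge1$. By Lemma~\ref{lem:prop} with $\delta=1$, every $f\in\hh$ that vanishes on $G$ vanishes on a fixed larger ball. So $G$ is not separated.

\emph{Sufficiency.} Let $\Phi_n\to0$. Since $\Phi(0,\infty)=\infty$, this forces $u_n-\log n\to\infty$. By Lemma~\ref{lem:basic}, Corollary~\ref{cor:tube} applies for large $n$ with $N=\max\{n,u_n\}$. It gives
\[
d_H(X_n,\{x_1,\dots,x_n\})\le C_3\max\{\Phi_n,\Phi(u_n-\log u_n,u_n)\}.
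\]
This tends to $0$ by \eqref{eq:slow}, and \eqref{eq:dense} gives consistency.

\emph{Necessity.} Suppose that $\Phi_n\ge2\delta>0$ for all $n$ in an infinite set $\mathcal I$. We add to the uniform distribution on $G$ a sequence of rare atoms. When one of them is observed exactly once, it will raise the threshold enough to admit a point outside the support.

\emph{Step 1: scales.} By \eqref{eq:slow}, $u_n\le(\log n)^2$ for all large $n\in\mathcal I$. For $t>0$ and large $n$, define $a_n(t)$ by $\Phi(a_n(t),u_n)=t$. Since $\Phi(0,\infty)=\infty$, it exists and tends to infinity. By \eqref{eq:slow}, $a_n(t)\le u_n-\sqrt{u_n}$ for large $n$. For $n\in\mathcal I$ we have $a_n(2\delta)\ge u_n-\log n$. Moreover, $a_n(\delta)-a_n(2\delta)\ge\delta/\phi(a_n(2\delta))\to\infty$. Hence
\begin{equation}\label{eq:on}
e^{u_n-a_n(\delta)}=o(n)\qquad\text{as } n\to\infty\text{ in }\mathcal I .
\end{equation}

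\emph{Step 2: an upper bound near $G$.} Let $C_4$ be given by Lemma~\ref{lem:upper} with $\alpha=1/(2\operatorname{vol}G)$, and let $\Omega_n$ be the event $\sup_G\Lambda\le u_n^{C_4}$. For each $t>0$, let $\eps(t)\in\,]0,r]$ be given by Lemma~\ref{lem:prop} with $t/2$ in place of $\delta$. We claim that on $\Omega_n$
\begin{equation}\label{eq:near}
\la_n\Lambda(x)\le e^{-a_n(t)}\qquad\text{for }|x|\le r+\eps(t),
\end{equation}
for all $n$ beyond a threshold that depends on $t$ but not on the sample. Indeed, $\la_n\Lambda(x)$ is the supremum of $f(x)^2$ over all $f$ with $\la_n^{-1}\nor f_n^2+\nor f^2\le1$. On $\Omega_n$, such an $f$ satisfies $f^2\le e^{-b}$ on $G$, with $b=u_n-C_4\log u_n$. By \eqref{eq:slow}, $\Phi(a_n(t),b)\ge t/2$ for large $n$, and Lemma~\ref{lem:prop} proves the claim.

\emph{Step 3: the distribution.} Put $\eps_1=\eps(\delta)$ and $\delta_1=\eps_1/(2C_3)$. Choose $x^*$ and distinct points $y_1,y_2,\dots$ with
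\[
r<|x^*|\le r+\min\{\eps(\delta_1),\eps_1/4\},\qquad r+\eps_1/2\le|y_k|\le r+\eps_1 .
\]
Let $Z_k=\{y_j-y_k\mid j<k\}$. Choose $n_k\in\mathcal I$ with $n_1\ge4$, $n_{k+1}\ge2n_k$ and $a_{n_k}(\delta_1)\ge v'_{Z_k}$. Let $\rho$ give mass $1/n_k$ to $y_k$ for each $k$, and spread the remaining mass, which is at least $1/2$, uniformly on $G$. Then $x^*\notin X_\rho$, and $\mathbb P(\Omega_{n_k})\to1$ by Lemma~\ref{lem:upper}.

Let $E_k$ be the event that, among the first $n_k$ sample points, $y_k$ occurs exactly once and no $y_j$ with $j>k$ occurs. Then
\[
\mathbb P(E_k)=\Big(1-\sum_{j\ge k}\frac1{n_j}\Big)^{n_k-1}\ge\Big(1-\frac2{n_k}\Big)^{n_k-1}\longrightarrow e^{-2}.
\]

\emph{Step 4: the threshold is too high.} Let $k$ be large, $n=n_k$ and $v=a_n(\delta_1)$, and suppose that $E_k\cap\Omega_n$ occurs. We apply Proposition~\ref{prop:lower} with $x=y_k$ and $Z=Z_k$. Condition a) holds with $\eps=C_3\delta_1=\eps_1/2$. Condition b) holds because the other sample points lie in $G\cup\{y_1,\dots,y_{k-1}\}$. Condition c) follows from \eqref{eq:near} with $t=\delta$ and from \eqref{eq:on}. Using the proposition, and then \eqref{eq:near} with $t=\delta_1$,
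\[
\tau_n\ge1-F_n(y_k)>2\beta e^{-v}\ge\beta\la_n\Lambda(x^*)\ge1-F_n(x^*).
\]
Thus $x^*\in X_{n_k}$ on $E_k\cap\Omega_{n_k}$, which completes the proof.
\end{proof}

\begin{cor}\label{cor:gauss}
Let Assumptions~\ref{A} and~\ref{C} hold, and let $\la_n\to0$. The condition
\begin{equation}\label{eq:gauss}
\lim_{n\to\infty}\frac{\log(1/\la_n)}{\log n\,\log\log n}=\infty
\end{equation}
is sufficient for universal consistency. For the Gaussian kernel it is also necessary.
\end{cor}

\begin{proof}
Suppose that $R$ satisfies Assumption~\ref{B} and $\liminf_{u\to\infty}u\phi(u)>0$. Since $\Phi_n\ge\min\{u_n,\log n\}\phi(u_n)$, each of the conditions $\Phi_n\to0$ and $\phi(u_n)\log n\to0$ implies $\log n=o(u_n)$. By \eqref{eq:doub} the two are then equivalent. For the Gaussian kernel $R(u)\asymp\sqrt u$ and $\phi(u)\asymp(\log u)/u$ as $u\to\infty$, so they are equivalent to \eqref{eq:gauss}.

For a general kernel, note that Lemma~\ref{lem:peak}, Proposition~\ref{prop:lower}, Corollary~\ref{cor:tube} and the sufficiency proof use only three facts about $R\ge1$: it is non-decreasing, it is doubling, and it satisfies the first inequality in \eqref{eq:kappa}. Under Assumption~\ref{A} the constant function $1$ has these properties. It gives $\phi(u)=\log(1+u)/u$, and hence again \eqref{eq:gauss}.
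\end{proof}

The rest of Table~\ref{tab} follows in the same way. For band-limited kernels $R$ is bounded. For $(1+|x-y|^2/\sigma^2)^{-a}$ with $a>0$ one has $\log\kappa(r)\sim-\sigma r$, so $R(u)\asymp u$. In the second row $R(u)\asymp u\log u$, and one integrates $1/(u\log u)$. For the Abel and Mat\'ern kernels $R$ grows exponentially.

\subsection{Finite sample bounds}

The sample itself is a consistent estimator in the Hausdorff distance, although it has mass zero when $\rho$ has no atoms. It is therefore natural to bound both the size of $X_n$ and the mass it misses.

\begin{thm}\label{thm:finite}
Let Assumptions~\ref{A}--\ref{C} hold.
\begin{enumerate}[i)]
\item If $v_n:=u_n-\log\max\{n,u_n\}\ge v_0$, then for every sample
\[
d_H(X_n,\{x_1,\dots,x_n\})\le C_3\,\Phi(v_n,u_n).
\]
\item If $\vartheta=1$, $n\ge2$ and $u_n$ is large, then for every $\rho$ and $\delta>0$, with probability at least $1-2e^{-\delta}$,
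\[
\rho(X\setminus X_n)\le C\,\frac{\phi(u_n)^{-d}\log n+\delta}n .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Item i) is Corollary~\ref{cor:tube} with $N=\max\{n,u_n\}$.

For ii), apply Lemma~\ref{lem:poly} with $2u$ in place of $u$ to a unit ball containing $X$. The polynomial $p(x)=\scal{r_\la(T_n)\Pi(x)}{\Pi(x)}$ has degree at most $2AC_0/\phi(u)$. On $X$ it satisfies $|F_n-p|\le2\la^2(2+2\la^2)\le\la/2$. Hence the set
\[
Y=\{x\in X\mid p(x)\ge\min_jF_n(x_j)-\la/2\}
\]
contains the sample and is contained in $X_n$. The superlevel sets of polynomials of this degree form a class whose Vapnik--Chervonenkis dimension is at most the dimension $D\le C\phi(u)^{-d}$ of the space of such polynomials. By the $\eps$-net theorem \cite{BEHW}, with probability at least $1-2e^{-\delta}$ every set of the class that contains the sample has complement of mass at most $C(D\log n+\delta)/n$.
\end{proof}

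Take the Gaussian kernel and $\vartheta=1$. For $\la_n=n^{-\log n}$ and every $\rho$, almost surely
\[
d_H(X_n,X_\rho)\to0\qquad\text{and}\qquad\rho(X\setminus X_n)=O\big((\log n)^{2d+1}/n\big).
\]
Smaller parameters give polynomial Hausdorff rates. Suppose that $\rho(B(x,t))\ge at^b$ for all $x\in X_\rho$ and $t\le1$. The usual covering argument (see \cite{CR}) bounds the distance in \eqref{eq:dense} by $O((\log n/n)^{1/b})$. With $u_n=n^s(\log n)^2$ and $s>0$, Theorem~\ref{thm:finite} then gives, almost surely,
\[
d_H(X_n,X_\rho)=O\big(n^{-s}+(\log n/n)^{1/b}\big),\qquad\rho(X\setminus X_n)=O\big(n^{sd-1}(\log n)^{d+1}\big).
\]

\subsection{Regular distributions}

The counterexample in Theorem~\ref{thm:main} relies on parts of the support with very little mass. For the following distributions, neither separation nor a rate for $\la_n$ is needed.

\begin{thm}\label{thm:fat}
Let Assumptions~\ref{A}--\ref{C} hold. Suppose that $X_\rho$ is fat and that $\rho$ dominates a positive multiple of the Lebesgue measure on $X_\rho$. Then $d_H(X_n,X_\rho)\to0$ almost surely for every sequence $\la_n\to0$.
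\end{thm}

\begin{proof}
Let $N_n=u_n^{C_4}$ if $u_n\le(\log n)^2$, and $N_n=\max\{n,u_n\}$ otherwise. By Lemmas~\ref{lem:basic} and~\ref{lem:upper} and the Borel--Cantelli lemma, almost surely $\max_j\Lambda(x_j)\le N_n$ for large $n$. In both cases $\log N_n\le\sqrt{u_n}$ for large $n$. The claim follows from Corollary~\ref{cor:tube}, \eqref{eq:slow} and \eqref{eq:dense}.
\end{proof}

\section{Some Perspectives}\label{sec:persp}

\subsection{The limit of the function and the limit of the set}

In \cite{DRT} it is shown that $F_n$ converges to $F_\rho(x)=\nor{P_\rho K_x}^2$, where $P_\rho$ projects onto the closed span of $\{K_y\mid y\in X_\rho\}$. A comment after the proof of their Theorem~6 states that, without separation, $X_n$ converges to $\{F_\rho=1\}$. Theorem~\ref{thm:fat} shows that this need not be so for the data dependent threshold. If $K$ is Gaussian and $\rho$ is uniform on a ball, then $F_\rho=1$ on all of $X$, but $X_n$ converges to the ball.

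\subsection{Scope of the results}

The characterization is proved for radial kernels with non-increasing spectral density, and in the non-separating case it uses Assumption~\ref{B}. We do not have an exact condition for anisotropic product kernels or for kernels on abstract spaces. We also do not claim that the bounds of Theorem~\ref{thm:finite} are optimal. Finally, parameters as small as those in \eqref{eq:gauss} call for extended precision arithmetic. By Corollary~\ref{cor:gauss}, they cannot be avoided if a Gaussian kernel of fixed width is to give universal consistency.

\appendix
\section{Auxiliary Proofs}

\subsection{Polynomial inequalities}

We use Wilhelmsen's form of Markov's inequality \cite{Wil}. If a compact convex set $W\subset\R^d$ contains a ball of radius $r$, then every real polynomial $p$ of degree at most $m$ satisfies $\max_W|\nabla p|\le2m^2r^{-1}\max_W|p|$.

\begin{lem}\label{lem:markov}
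Let $G$ be fat. There is $c_G>0$ such that, for every real polynomial $p$ of degree at most $m$, where $m\ge1$, the set $G$ contains a ball of radius $c_Gm^{-2}$ on which $|p|\ge\frac12\max_G|p|$. Moreover, for every ball $B$ of radius $r_0$ and every complex polynomial $p$ of degree at most $m$,
\begin{equation}\label{eq:markov}
\max_B|\Delta p|^2\le Cm^{8+2d}\int_B|p(\zeta)|^2d\zeta .
\end{equation}
\end{lem}

\begin{proof}
Let $z$ maximize $|p|$ on $G$, and let $W\subset G$ be a compact convex set containing $z$ and a ball of radius $r$. Shrink this ball towards $z$ by the ratio $r/(4m^2\operatorname{diam}G)$. The image lies in $W$ and within distance $r/(4m^2)$ of $z$, so $|p|\ge|p(z)|/2$ on it by Markov's inequality.

Taking $G=B$ gives $\max_Bp^2\le Cm^{2d}\int_Bp^2$. Two applications of Markov's inequality give $\max_B|\Delta p|\le Cm^4\max_B|p|$. We obtain \eqref{eq:markov} by treating real and imaginary parts separately.
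\end{proof}

\subsection{Proof of Lemma~\ref{lem:upper}}

There are $O(\sqrt n)$ dyadic cubes of side at least $n^{-1/(2d)}$ contained in $G$, and each has mass at least $\alpha/\sqrt n$. By the Chernoff bound, the empirical mass of a given cube is less than half its mass with probability at most $e^{-\alpha\sqrt n/8}$. So for large $n$, with probability at least $1-n^{-2}$, this happens for none of them. We work on this event.

Let $\nor f_n^2+\la\nor f^2\le1$, so that $\nor f\le e^{u/2}$. By Lemma~\ref{lem:poly} and \eqref{eq:doub}, there is a polynomial $p$ of degree at most $m=\lceil Cu^\gamma\rceil$ with $|f-p|\le2e^{-u/2}\le1$ on $X$. In particular, $\nor p_n\le2$. By Lemma~\ref{lem:markov}, $|p|\ge\frac12\max_G|p|$ on a dyadic cube in $G$ of side at least $cm^{-2}$, where $c$ depends on $G$. Since $u\le(\log n)^2$, this side exceeds $n^{-1/(2d)}$ for large $n$. Therefore
\[
4\ge\nor p_n^2\ge\frac\alpha2(cm^{-2})^d\cdot\frac14\max_Gp^2 .
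\]
It follows that $\max_Gf^2\le u^{C_4}$ for large $u$, with $C_4=2\gamma d+1$. Item ii) of Lemma~\ref{lem:basic} concludes the proof. \qed

\end{document}
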